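\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nlo}{\underline{N}}
\newcommand{\Nup}{\overline{N}}

\begin{document}

\title{The exact boundary for identifying extreme outliers in heavy-tailed data under a log-concavity constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large an outlier must be before it can be told apart from the extremes of a sample whose distribution is unknown. We introduce a rule whose probability of flagging any genuine observation is at most $q$, in finite samples, whenever the distribution has a concave Pareto quantile plot and at most $m$ of the $n$ observations are arbitrary. Here $m/n$ is bounded by a constant below $1/2$. Suppose further that the logarithm of a genuine observation has a log-concave density, as in the Pareto, Burr, Fr\'echet and lognormal models. For each such distribution and each number $k_0$ of outliers between $\log^2 n$ and $m$, we find an explicit asymptotic boundary. The rule flags all outliers above it, wherever the other outliers lie, and no rule with the same error guarantee has a lower boundary. The rule knows neither the distribution nor $k_0$. For heavy tails the upper and lower bounds agree up to a factor $1+o(1)$, and under a mild growth condition on the slowly varying function they hold for all $1\le k_0\le m$. For example, for Pareto data with tail index $\xi$, with $m\sim\varepsilon n$ and with $n^\beta$ outliers, $\beta<1$, not knowing the distribution raises the boundary by exactly the factor $(1-\varepsilon)^{-\xi\beta/(1-\beta)}$ in the limit.
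\end{abstract}

\section{Introduction}

Deciding whether the largest observations in a sample are genuine is an old problem in statistics. It is especially hard for heavy-tailed data, where very large values are to be expected. Recall that a distribution $F$ has a heavy right tail with {\em tail index} $\xi>0$ if $1-F$ is regularly varying with index $-1/\xi$. Equivalently, its tail quantile function has the form
\begin{equation}\label{e:heavy}
Q(t):=F^{-1}(1-1/t)=t^{\xi}L(t),\qquad t>1,
\end{equation}
with $L$ slowly varying.

Suppose that a sample of size $n$ consists of $\nu=n-k_0$ independent observations from $F$, the {\em inliers}, and $k_0$ arbitrary {\em outliers}. If $F$ and $\nu$ were known, one would flag everything above the {\em oracle fence}
\begin{equation}\label{e:oracle}
x_n^\circ=Q(\nu/w_q),\qquad w_q=-\log(1-q),
\end{equation}
which the largest inlier exceeds with probability tending to $q$. When $F$ is unknown, the fence must be extrapolated from the data. Moderate outliers can then make the tail look heavier than it is, and so hide larger outliers. This effect is called {\em masking}.

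Bhattacharya, Kallitsis and Stoev \cite{BKS} proposed to identify outliers in heavy-tailed data by sequential tests on ratios of trimmed Hill estimators. They calibrate the tests exactly for Pareto samples, and asymptotically under a second order condition. Bhattacharya and Beirlant \cite{BB} extend the method to all domains of attraction. In both works, the ability to find the outliers is assessed by simulation. Which outliers can be identified at all, and which procedure identifies them, is left open.

For parametric models there is a theory. Davies and Gather \cite{DG} judge a rule by the largest outlier that it can fail to identify when the outliers are placed in the worst way. They treat normal samples, and exponential samples are treated in \cite{SP}. Roquain and Verzelen \cite{RV} consider a Gaussian null distribution with unknown mean and variance. They show that the oracle Benjamini--Hochberg procedure can be mimicked if $k_0\ll n/\log n$, but not if $k_0\gg n/\log n$. In a nonparametric setting, Arias-Castro and Jiang \cite{AJ} estimate the largest log-concave component of a mixture.

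\medskip
{\em In this paper}, we find the size of the largest nonidentifiable outlier, distribution by distribution, in a nonparametric model. Some assumption beyond Relation \eqref{e:heavy} is needed for a finite-sample guarantee. Indeed, mixing a heavy-tailed law with any compactly supported contamination gives another heavy-tailed law. We assume that the population Pareto quantile plot is concave, which is true of the standard heavy-tailed models.

We introduce a rule, the {\em trimmed Pareto fence}, whose only inputs are the level $q$ and the number $m$ of outliers that it must tolerate. Under this assumption it controls the family-wise error rate in finite samples (Proposition \ref{p:calibration}). Our main result is Theorem \ref{t:main}. It concerns distributions whose logarithm has a log-concave density, with $\log^2n\le k_0\le m\le\bar\varepsilon n$ and $\bar\varepsilon<1/2$. It shows that the fence attains an explicit boundary $x_n^*$, and that no rule with the same error guarantee does asymptotically better against the worst placement of the outliers. One rule is thus optimal at all these $F$ and $k_0$ at once, with no loss in constants.

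For heavy tails with $\log L(t)=o(\log t/\log\log t)$, the result extends to all $1\le k_0\le m$ (Theorem \ref{t:heavy}). For such tails the fence also recovers the set of outliers exactly, with probability at least $1-q-1/n$, when they all exceed the oracle fence by a fixed factor greater than one (Corollary \ref{c:exact}). Theorem \ref{t:cost} evaluates the cost $x_n^*/x_n^\circ$ of not knowing $F$ in several regimes.

Some ingredients are classical. Hanson and Koopmans \cite{HK} extrapolated a secant to obtain tolerance limits for uncontaminated samples with an increasing hazard rate. Hengartner and Stark \cite{HS} combined simultaneous confidence bounds with a shape constraint. Writing one law as a contamination of two different models is a standard route to lower bounds (see \cite{CGR,RV}). Optimality at each individual function under a shape constraint was studied, up to constants, by Cai, Low and Xia \cite{CLX}. Luo and Gao \cite{LG} showed that confidence intervals pay for tolerating more contamination than is present. The new step here is the construction of a least favorable alternative to each $F$ (Lemma \ref{l:chord}), together with the proof that a Pareto fit to two intervals matches it, uniformly in $F$.

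\medskip
{\em The material is arranged as follows.} Section \ref{s:pareto} introduces the fence, proves its calibration and states the result for Pareto data. Section \ref{s:general} gives the general boundary. Section \ref{s:cost} compares it with the oracle fence. The longer proofs are in Section \ref{s:appendix}.

\section{Calibrated and Optimal Identification: The Pareto Regime}\label{s:pareto}

Let $\F$ be the class of continuous distributions on $(0,\infty)$ for which $S(y)=\PP(\log X>y)$ is log-concave. For these distributions the Pareto quantile plot $s\mapsto\log Q(e^s)$ is concave. Let $\F_0$ be the class for which $\log X$ has a log-concave density $f$. The distribution function and the survival function of a log-concave density are log-concave \cite{BaBe}, so $\F_0\subset\F$. Differentiating $\log f$ twice shows that $\F_0$ contains the Pareto, Burr, Fr\'echet, absolute Student, lognormal and Weibull distributions.

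Throughout, $q\in(0,1)$ and $\bar\varepsilon\in(0,1/2)$ are fixed, $n>1/q$, and $0\le m\le\bar\varepsilon n$. The outliers are arbitrary positive numbers and may depend on the inliers. A {\em rule} is a possibly randomized function of the $n$ order statistics that flags some of the observed values.

\begin{definition}
A rule is {\em $(q,m)$-calibrated} if $\PP(\text{some inlier is flagged})\le q$ for every $F\in\F$, every $k_0\le m$ and every choice of the outliers.
\end{definition}

\subsection{The Trimmed Pareto Fence}

We work on the logarithmic scale. Let $N(I)$ be the number of observations whose logarithm lies in the interval $I$, and let $\Lambda(y)=\nu S(y)$ be the expected number of inliers above $e^y$. Put
\[
\kappa=4\sqrt{\log n},\qquad w_n=\frac n2\Big\{1-\big(1-q+1/n\big)^{2/n}\Big\}=w_q+O(1/n).
\]
For $a<b<c$, a Pareto tail with index $1/r$ gives $(a,b]$ and $(b,c]$ masses in the ratio
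\[
R(r)=\frac{e^{r(b-a)}-1}{1-e^{-r(c-b)}}.
\]
Since $x/(1-e^{-x})\ge1+x/2$ and $x/(e^x-1)\le1$ for $x>0$, we have
\begin{equation}\label{e:Rprime}
\frac{d}{dr}\log R(r)=\frac{b-a}{1-e^{-r(b-a)}}-\frac{c-b}{e^{r(c-b)}-1}\ge\frac{b-a}{2}.
\end{equation}
In particular, $R$ increases from $(b-a)/(c-b)$ to $\infty$ on $(0,\infty)$.

\medskip\noindent{\bf Algorithm 1 (Trimmed Pareto Fence).}
\begin{enumerate}
\item For each triple $a<b<c$, compute
\[
\Nlo=\Big[\Big(\sqrt{(N(a,b]-m)_+}-\kappa\Big)_+\Big]^2,\qquad \Nup=\Big(\sqrt{N(b,c]}+\kappa\Big)^2 .
\]
Retain the triple if $\Nlo/\Nup>(b-a)/(c-b)$.
\item For each retained triple, solve $R(\widehat r)=\Nlo/\Nup$ and set
\begin{equation}\label{e:fit}
\widehat\Lambda_{a,b,c}(y)=\frac{\Nup\, e^{-\widehat r(y-b)}}{1-e^{-\widehat r(c-b)}},\qquad y\ge c.
\end{equation}
\item Let $\widehat t$ be the infimum of those $y$ for which some retained triple has $c\le y$ and $\widehat\Lambda_{a,b,c}(y)\le w_n$, with $\inf\emptyset=\infty$.
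\item Flag the observations above $\widehat x=e^{\widehat t}$, and let $\widehat k_0$ be their number.
\end{enumerate}

Each fit trims the observations above $e^c$. The counts do not change when $a,b,c$ move slightly to the right, so the infimum may be taken over rational triples and $\widehat t$ is measurable.

\begin{proposition}\label{p:calibration}
The trimmed Pareto fence is $(q,m)$-calibrated. The same error bound holds in the model of \cite{BKS}, in which the top $k_0\le m$ order statistics of an i.i.d.\ sample from $F\in\F$ are replaced by arbitrary values.
\end{proposition}

\begin{proof}
On the event $\Omega_n$ of Lemma \ref{l:counts} (below), every triple satisfies $\Lambda(a)-\Lambda(b)\ge\Nlo$ and $\Lambda(b)-\Lambda(c)\le\Nup$. We claim that then $\Lambda\le\widehat\Lambda_{a,b,c}$ on $[c,\infty)$ for each retained triple.

This is clear if $\Lambda(c)=0$. Otherwise, define $r$ by $\Lambda(c)=\Lambda(b)e^{-r(c-b)}$. Log-concavity gives $\Lambda(y)\le\Lambda(b)e^{-r(y-b)}$ for $y\notin(b,c)$. Taking $y=a$ shows that $r>0$ and $\Nlo/\Nup\le R(r)$, so $r\ge\widehat r$. Hence, for $y\ge c$,
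\[
\Lambda(y)\le\frac{(\Lambda(b)-\Lambda(c))\,e^{-r(y-b)}}{1-e^{-r(c-b)}}\le\widehat\Lambda_{a,b,c}(y).
\]
On $\Omega_n$, a flagged inlier $X$ therefore satisfies $\Lambda(\log X)\le w_n$. As $\nu\ge n/2$, the error probability is at most
\[
1/n+1-(1-w_n/\nu)^\nu\le 1/n+1-(1-2w_n/n)^{n/2}=q.
\]

For the second statement, let $k_0\ge1$ and condition on the smallest value $T$ that was replaced. The unperturbed observations are then distributed as an ordered i.i.d.\ sample from $F$ conditioned on $(0,T]$. On the logarithmic scale, this law has survival function $(S-s)_+/(1-s)$ with $s=S(\log T)$. It belongs to $\F$, because $x\mapsto\log(e^x-s)$ is concave and increasing. The first statement now applies.
\end{proof}

\subsection{The Boundary for Pareto Data}

The next definition is an asymptotic form of the criterion of \cite{DG}. Here $F$ is fixed, while $k_0$ and $m$ depend on $n$.

\begin{definition}\label{d:sharp}
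A sequence $x_n$ is a {\em sharp boundary attained by the fence} if, for every $\theta\in(0,1)$, there is $\pi>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] Whatever the $k_0$ outliers are, $\PP(\widehat x\le(1+\theta)x_n)\ge1-1/n$.
\item[(ii)] For every $(q,m)$-calibrated rule there is a choice of $k_0$ outliers, independent of the inliers, such that with probability at least $\pi$ some outlier above $(1-\theta)x_n$ is not flagged.
\end{enumerate}
\end{definition}

\begin{theorem}\label{t:pareto}
Let $1-F(x)=(x/\sigma)^{-1/\xi}$ for $x\ge\sigma$. Suppose that $m/n\to\varepsilon\in(0,\bar\varepsilon]$, $k_0\ge1$ and $\log k_0/\log n\to\beta\in[0,1)$. Then
\[
x_n=(1-\varepsilon)^{-\xi\beta/(1-\beta)}\ \sigma\,(n/w_q)^{\xi}
\]
is a sharp boundary attained by the fence.
\end{theorem}

\noindent The proof is in Section \ref{s:proof-cost}. The factor $\sigma(n/w_q)^\xi$ is asymptotically the oracle fence. The remaining factor is the price of being calibrated over all of $\F$.

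\section{The General Regime}\label{s:general}

Let $F\in\F_0$, and let $0\le h\le m<\nu$ and $w>0$ be real numbers. Put $z(u)=\log Q(\nu/u)$, so that $\Lambda(z(u))=u$. We define $z(0)$ and $z(\nu)$ by continuity. Set
\begin{equation}\label{e:tstar}
t^*(\nu,m,h;w)=\inf_{u,v}\Big\{z(u)+\frac BA\,\big(z(u)-z(v)\big)\Big\},\qquad
A=\log\frac{v+h-m}{u+h},\quad B=\log\frac{u+h}{w}.
\end{equation}
The infimum runs over the {\em admissible} pairs. These satisfy $u\ge0$, $u+h\ge w$ and $u+m<v\le\nu$, with $z(u)$ and $z(v)$ finite. The boundary is
\[
x_n^*(w)=\exp t^*(n-k_0,m,k_0;w),\qquad x_n^*=x_n^*(w_q).
\]

Relation \eqref{e:tstar} has a simple reading on the Pareto quantile plot. Take the points at ranks $u$ and $v$ from the top, and move them to ranks $u+h$ and $v+h-m$. Extend the line through the new points to rank $w$, and choose the pair that gives the lowest value.

\subsection{Optimality of the Trimmed Pareto Fence}

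Let $\delta_n=(\log n)^{-1/3}$ and
\[
\pi(w)=\max\Big\{\frac{1-q-e^{-w}}{w},\ 1-q-\frac1{\sqrt w}\Big\}.
\]
Note that $\pi(w)>0$ for every $w>w_q$, and that $\pi(w)\to1-q$ as $w\to\infty$.

\begin{theorem}[exact boundary]\label{t:main}
Let $F\in\F_0$ and $\log^2n\le k_0\le m\le\bar\varepsilon n$.
\begin{enumerate}
\item[(i)] There is $n_0=n_0(q,\bar\varepsilon)$ such that for $n\ge n_0$, whatever the outliers are,
\[
\PP\big(\widehat x\le x_n^*(w_qe^{-\delta_n})\big)\ge1-1/n .
\]
\item[(ii)] Fix $w>w_q$. For every $(q,m)$-calibrated rule there is a choice of $k_0$ outliers, independent of the inliers, such that
\[
\PP\big(\text{some outlier above }x_n^*(w)\text{ is not flagged}\big)\ge\pi(w)-o(1).
\]
The term $o(1)$ depends only on $n$, $q$, $\bar\varepsilon$ and $w$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Section \ref{s:proof-general}. Both parts involve the same decreasing function $x_n^*(\cdot)$, and they meet at $w=w_q$.

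\begin{remark}
The lower bound holds at each $F$ separately, so it also applies to calibrated rules designed with the true $F$ and $k_0$ in mind. Adaptation to $F$ and $k_0$ therefore costs nothing asymptotically. The theorem is uniform in $F$ and needs no regular variation. Its proof uses only the transformed data, so the logarithm may be replaced by any known continuous, strictly increasing transformation.
\end{remark}

\subsection{Heavy Tails and the Number of Outliers}

For heavy tails we can also treat small $k_0$. Every slowly varying function satisfies $\log L(t)=o(\log t)$. We need slightly more:
\begin{equation}\label{e:growth}
\log L(t)=o\big(\log t/\log\log t\big),\qquad t\to\infty.
\end{equation}
This holds, for example, if $L$ has a finite positive limit or behaves like a power of $\log t$.

\begin{theorem}\label{t:heavy}
Let $F\in\F_0$ satisfy Relation \eqref{e:heavy}, and let $1\le k_0\le m\le\bar\varepsilon n$. Suppose that $k_0\ge\log^2n$ or that Relation \eqref{e:growth} holds. Then $x_n^*$ is a sharp boundary attained by the fence.
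\end{theorem}

Masking comes only from outliers that lie below the fence. If there are none, the oracle fence is attained even when a fixed fraction of the sample is contaminated.

\begin{corollary}[exact recovery]\label{c:exact}
Let $F\in\F_0$ satisfy Relations \eqref{e:heavy} and \eqref{e:growth}, let $k_0\le m\le\bar\varepsilon n$, and fix $\theta>0$. Suppose that all outliers exceed $(1+\theta)x_n^\circ$. Then, for large $n$, with probability at least $1-q-1/n$ the flagged observations are exactly the outliers, so that $\widehat k_0=k_0$. The same holds if the top $k_0$ order statistics of an i.i.d.\ sample of size $n$ are replaced by values above $(1+\theta)Q(n/w_q)$.
\end{corollary}

\noindent Both results are proved in Section \ref{s:proof-general}.

\section{The Cost of an Unknown Tail}\label{s:cost}

We now compare $x_n^*$ with the oracle fence of Relation \eqref{e:oracle}. We write $L(\infty)$ for the limit of $L$ at infinity.

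\begin{theorem}\label{t:cost}
Let $F\in\F_0$ and $1\le k_0\le m\le\bar\varepsilon n$.
\begin{enumerate}
\item[(i)] Suppose that Relation \eqref{e:heavy} holds with $0<L(\infty)<\infty$, that $m/n\to\varepsilon>0$, and that $\log k_0/\log n\to\beta\in[0,1)$. Then
\[
\frac{x_n^*}{x_n^\circ}\to K(\varepsilon)^{\beta/(1-\beta)},\qquad
K(\varepsilon)=\inf_{\varepsilon<s<1}\Big(\frac{s}{s-\varepsilon}\Big)^{\xi}\frac{L(\infty)}{L(1/s)} .
\]
\item[(ii)] Suppose that $m=o(n)$ and that Relation \eqref{e:heavy} holds with $\log\{L(\infty)/L(t)\}\asymp t^{-\rho}$ as $t\to\infty$, for some $\rho>0$. Then there is $C=C(F,q)$ such that
\[
\frac{W_n}C-o(1)\le\log\frac{x_n^*}{x_n^\circ}\le CW_n+o(1),\qquad
W_n=\Big(\frac mn\Big)^{\rho/(1+\rho)}\frac{\log k_0}{\log(em/k_0)} .
\]
For Pareto data this holds with $\rho=\infty$, that is, with exponent $1$.
\item[(iii)] Suppose that $F$ is standard lognormal, $m/n\to\varepsilon>0$, and $\log k_0/\log n\to\beta\in(0,1)$. Then $\log x_n^*\sim(1-\beta)^{-1/2}\log x_n^\circ$.
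\end{enumerate}
\end{theorem}

\noindent The proof is in Section \ref{s:proof-cost}.

\begin{remark}
Part (ii) covers the Burr, Fr\'echet and absolute Student distributions. Under its assumptions, a calibrated rule can match the oracle if and only if $W_n\to0$. For $k_0=m$ this reads
\[
k_0=o\big(n/(\log n)^{1+1/\rho}\big).
\]
For $\rho=\infty$ this is the threshold $n/\log n$ that \cite{RV} found in the Gaussian problem. Parts (i) and (iii) show that $n^\beta$ outliers multiply the fence by a constant for these heavy tails, but raise it to a power for the lognormal tail.
\end{remark}

\begin{remark}[Scope]
Optimality refers to the worst placement of outliers that are added to an i.i.d.\ sample. For replaced order statistics we prove calibration and Corollary \ref{c:exact}, but no lower bound. Unlike the test of \cite{BKS}, the fence is not designed to find extremes that are too small. Our power results are asymptotic. The constant in $\kappa$ is chosen for ease of proof and is conservative in small samples.
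\end{remark}

\section{Appendix}\label{s:appendix}

Put $\eta=1-2\bar\varepsilon$, so that $m\le(1-\eta)\nu$ whenever $\nu\ge n/2$. For $I=(a,b]$ we write $\Lambda(I)=\Lambda(a)-\Lambda(b)$. For $F\in\F_0$ we write $\lambda=\nu f$, and $(y_-,y_+)$ is the interior of the support of $f$. The constant $C$ may change from line to line. Until the end of the proof of Theorem \ref{t:main}, it depends only on $q$, $\eta$ and $w$.

\subsection{Auxiliary Lemmas}

Let $M$ be binomial with mean $\mu$. Chernoff's bounds and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ give, for $s>0$,
\begin{equation}\label{e:chernoff}
\PP(\sqrt M\ge\sqrt\mu+s)\le e^{-s^2},\qquad \PP(\sqrt M\le\sqrt\mu-s)\le e^{-s^2}.
\end{equation}

\begin{lemma}\label{l:counts}
Let $N_0$ count the logarithms of $\nu\le n$ independent observations from a continuous $F$. With probability at least $1-1/n$, we have $|\sqrt{N_0(I)}-\sqrt{\Lambda(I)}|\le\kappa$ for all intervals $I$. We call this event $\Omega_n$.
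\end{lemma}

\begin{proof}
The variables $\Lambda(\log X_i)$ are uniform on $(0,\nu)$. Apply Relation \eqref{e:chernoff} with $s=2\sqrt{\log n}$ to the at most $n^2$ subintervals with integer endpoints. The total failure probability is at most $2/n^2\le1/n$. Any subinterval of length $\mu$ lies in one of these of length at most $\mu+2$, and contains one (possibly empty) of length at least $\mu-2$. Finally, $s+\sqrt2\le\kappa$.
\end{proof}

The next lemma constructs the least favorable alternative. It follows $\log\lambda$ up to a point, and from there follows a straight line that passes first below $\log\lambda$ and then above it.

\begin{lemma}\label{l:chord}
Let $F\in\F_0$ and $0<h\le m\le(1-\eta)\nu$. There are a number $r>0$, finite points $a<b$ in $[y_-,y_+]$, and a log-concave function $g$ with the following properties. Write $\Gamma(y)=\int_y^\infty g$, $\gamma=\Gamma(b)$ and $G=\Gamma(a)-\Gamma(b)$.
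\begin{enumerate}
\item[(i)] We have $g=\lambda$ on $(-\infty,a)$, $g\le\lambda$ on $(a,b)$, and $g\ge\lambda$ on $(b,\infty)$. Moreover,
\[
\Gamma(y)=\gamma e^{-r(y-b)}\ \text{ for } y\ge a,\qquad \gamma=\Lambda(b)+h,\qquad G=\Lambda(a,b]-m .
\]
\item[(ii)] For $0<w\le h$, we have $t^*(\nu,m,h;w)=b+r^{-1}\log(\gamma/w)$. This is the point at which $\Gamma$ equals $w$.
\item[(iii)] We have $r(b-a)\ge1/C$, $\ G\ge\gamma/C$, and $\Lambda(a,b]\le CG^2/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $(r,s)\mapsto\int(\lambda(y)-e^{s-ry})_+\,dy$ is continuous. In $s$ it decreases from $\nu$ to $0$, strictly while it is positive. Setting it equal to $m$ thus defines a continuous function $s(r)$ on $[0,\infty)$.

If $y_+=\infty$, let $\alpha\in(0,\infty]$ be the limiting slope of $-\log f$ at $+\infty$. If $y_+<\infty$, let $\alpha=\infty$. For $0\le r<\alpha$, the function $\varphi_r(y)=\log\lambda(y)+ry-s(r)$ is concave, is somewhere positive, and tends to $-\infty$ at $\pm\infty$. So $\{\varphi_r>0\}$ is a bounded interval, with endpoints $a(r)<b(r)$. By concavity, $\varphi_r$ is strictly positive just to the left of $b(r)$ and strictly negative to its right. Hence $b(r)$ is continuous, and so is
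\[
E(r)=\int_{b(r)}^\infty\big(e^{s(r)-ry}-\lambda(y)\big)\,dy=r^{-1}e^{s(r)-rb(r)}-\Lambda(b(r)),\qquad 0<r<\alpha.
\]
Clearly $E(r)\to\infty$ as $r\downarrow0$. We check that $E(r)\to0$ as $r\uparrow\alpha$. If $\alpha=\infty$, this follows from $e^{s(r)-rb(r)}\le\sup\lambda$. If $\alpha<\infty$, then $\varphi_\alpha$ is nondecreasing and somewhere positive. Thus $b(r)\to\infty$, while $s(r)\to s(\alpha)$, and again $E(r)\to0$.

Choose $r$ with $E(r)=h$. Let $g=\lambda$ on $(-\infty,a)$ and $g(y)=e^{s(r)-ry}$ on $[a,\infty)$. On $(y_-,b)$ the function $g$ is the minimum of $\lambda$ and this exponential, and on $(a,\infty)$ it is the exponential. These open intervals overlap, so $g$ is log-concave. The other statements hold by construction.

(ii) Let $(u,v)$ be admissible. Since $\int(g-\lambda)_+=h$ and $\int(\lambda-g)_+=m$,
\begin{equation}\label{e:budget}
\Gamma(z(u))\le u+h,\qquad\Gamma(z(v))-\Gamma(z(u))\ge v-u-m .
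\end{equation}
Therefore $\Gamma(z(v))\ge e^A\,\Gamma(z(u))$. As $\Gamma$ is log-concave and $B\ge0$,
\begin{equation}\label{e:secant}
\Gamma\Big(z(u)+\frac BA\big(z(u)-z(v)\big)\Big)\le(u+h)e^{-B}=w .
\end{equation}
By (i), equality holds for the admissible pair $u=\Lambda(b)$, $v=\Lambda(a)$.

(iii) Put $A=r(b-a)$, so that $G=\gamma(e^A-1)$. We first show that
\begin{equation}\label{e:mG}
m\le(4/\eta)(1+A)\,G .
\end{equation}
If $\Lambda(a,b]\ge(1-\eta/2)\nu$, then $G\ge\eta\nu/2$, which suffices. Otherwise $f$ has mass more than $\eta/4$ to the left of $a$ or to the right of $b$.

In the first case, $a$ is interior to the support and $\lambda(a)=g(a)$. Since $f/(1-S)$ is nonincreasing, $\lambda\le(4/\eta)g(a)$ on $(a,b)$. Also
\[
G=g(a)(b-a)\,\frac{1-e^{-A}}{A}\ge\frac{g(a)(b-a)}{1+A}.
\]
In the second case, $b$ is interior and $\lambda(b)=g(b)$. Since $f/S$ is nondecreasing, $\lambda\le(4/\eta)g(b)$ on $(a,b)$. Also $G\ge g(b)(b-a)$. In both cases, $m\le\Lambda(a,b]$ gives Relation \eqref{e:mG}.

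Next we bound $A$ from below, and we may assume that $A\le1$. If $\Lambda(b)\le h$, then $\gamma\le2m\le16G/\eta$, so $e^A-1\ge\eta/16$. Suppose instead that $\Lambda(b)>h$. Then $b$ is interior and $\lambda(b)=r\gamma$. A supporting line to $\varphi_r$ at $b$ has some slope $-\tau<0$, and so
\[
\lambda(y)\le r\gamma\,e^{-(r+\tau)(y-b)}\qquad\text{for all }y.
\]
Thus $\gamma/2<\Lambda(b)\le\gamma r/(r+\tau)$. This gives $\tau<r$ and $h=\gamma-\Lambda(b)\ge\gamma\tau/(2r)$. On the other hand,
\[
m\le r\gamma\int_0^{b-a}e^{rx}(e^{\tau x}-1)\,dx\le\frac{\gamma\tau}{2r}\,A^2e^{2A}.
\]
Since $h\le m$, we obtain $Ae^A\ge1$.

Hence $A\ge1/C$ in all cases, and $G/\gamma\ge A\ge(1+A)/C$. With Relation \eqref{e:mG}, this gives $\Lambda(a,b]=G+m\le C(1+A)G\le CG^2/\gamma$.
\end{proof}

\subsection{Proofs for Section \ref{s:general}}\label{s:proof-general}

We use twice the following fact, which holds uniformly in $\gamma\ge\frac12\log^2n$:
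\begin{equation}\label{e:omega}
\omega:=\sqrt{(\log n)/\gamma}\qquad\text{satisfies}\qquad\omega\log\gamma=o(\delta_n).
\end{equation}

\subsubsection{The Upper Bound}

\begin{lemma}\label{l:upper}
Let $F\in\F_0$, $n/2\le\nu\le n$, $m\le m'$ and $\log^2n\le h\le m'\le(1-\eta)\nu$. Write $t^*(w)=t^*(\nu,m',h;w)$. Suppose that $\Omega_n$ holds, and that every interval $I\subset(-\infty,t^*(2w_q)]$ satisfies
\begin{equation}\label{e:hyp}
N_0(I)-(m'-m)\le N(I)\le N_0(I)+h .
\end{equation}
Then $\widehat t\le t^*(w_qe^{-\delta_n})$ for all $n\ge n_0(q,\eta)$.
\end{lemma}

\begin{proof}
Take $a,b,r,\gamma,G$ from Lemma \ref{l:chord} for $(\nu,m',h)$, and let $c=t^*(2w_q)$. For the triple $(a,b,c)$ we have $e^{-r(c-b)}=2w_q/\gamma$ and $R(r)=G/(\gamma-2w_q)$.

On $\Omega_n$ we have $N(b,c]\le(\sqrt{\Lambda(b)}+\kappa)^2+h\le(\sqrt\gamma+\kappa)^2$. Therefore $\Nup\le(1+C\omega)\gamma$. Next, by Lemma \ref{l:chord}(iii),
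\[
N(a,b]-m\ge\Lambda(a,b]-2\kappa\sqrt{\Lambda(a,b]}-m'=G-2\kappa\sqrt{\Lambda(a,b]}\ge(1-C\omega)G .
\]
As $G\ge\gamma/C$, it follows that $\Nlo\ge(1-C\omega)G$. Hence $\Nlo/\Nup\ge(1-C\omega)R(r)$.

By Relation \eqref{e:Rprime} and $r(b-a)\ge1/C$, we have $R((1-x)r)\le e^{-x/C}R(r)$ for $0<x<1$. So the triple is retained for large $n$, and $\widehat r\ge(1-C\omega)r\ge r/2$.

Let $y=t^*(w_qe^{-\delta_n})>c$. Relation \eqref{e:fit} gives
\[
\widehat\Lambda_{a,b,c}(y)\le\frac{(1+C\omega)\,\gamma\,\big(w_qe^{-\delta_n}/\gamma\big)^{1-C\omega}}{1-(2w_q/\gamma)^{1/2}}\le w_q\exp(-\delta_n+C\omega\log\gamma).
\]
By Relation \eqref{e:omega}, this is at most $w_n$ for large $n$. Thus $\widehat t\le y$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t:main}(i)}]
Apply Lemmas \ref{l:counts} and \ref{l:upper} with $\nu=n-k_0$, $h=k_0$ and $m'=m$.
\end{proof}

\subsubsection{The Lower Bound}

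\begin{proof}[{\bf Proof of Theorem \ref{t:main}(ii)}]
{\em Step 1: the alternative.} We shrink the two budgets to leave room for binomial fluctuations. Put
\[
\widetilde h=(\sqrt{k_0-1}-\kappa)^2,\qquad\widetilde m=(\sqrt m-\kappa)^2,\qquad\widetilde\nu=n-\widetilde h,\qquad\widetilde\lambda=\widetilde\nu f.
\]
For large $n$ we have $k_0/2\le\widetilde h\le\widetilde m$ and $m/2\le\widetilde m\le(1-\eta)\widetilde\nu$. Moreover,
\[
\widetilde\nu-\nu=k_0-\widetilde h\le3\kappa\sqrt{k_0},\qquad m-\widetilde m\le2\kappa\sqrt m .
\]
Take $g,\Gamma,a,b,r,\gamma,G$ from Lemma \ref{l:chord} for $(\widetilde\nu,\widetilde m,\widetilde h)$. Let $\mu=we^{-\delta_n}$, and define $t>b$ by $\Gamma(t)=\mu$. We claim that $t\ge\log x_n^*(w)$ for large $n$.

Let $u=\nu S(b)$ and $v=\nu S(a)$. We have $k_0\le2\gamma$, and $m\le2\widetilde m\le CG^2/\gamma$ by Lemma \ref{l:chord}(iii). Therefore
\[
u+k_0\le\gamma+3\kappa\sqrt{k_0}\le(1+C\omega)\gamma,\qquad v-u-m\ge G-5\kappa\sqrt m\ge(1-C\omega)G .
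\]
So $(u,v)$ is admissible for $(\nu,m,k_0;w)$, and $B\le\log(\gamma/w)+C\omega$. By concavity of the logarithm,
\[
A\ge\log\big(1+(1-C\omega)G/\gamma\big)\ge(1-C\omega)\,r(b-a).
\]
Relations \eqref{e:tstar} and \eqref{e:omega} now give
\[
\log x_n^*(w)\le b+r^{-1}\{\log(\gamma/w)+C\omega\log\gamma\}\le t .
\]

{\em Step 2: two readings of one sample.} The function $p=\max(\widetilde\lambda,g)/n$ is a probability density, and
\begin{equation}\label{e:two}
np=g+(\widetilde\lambda-g)_+=\widetilde\lambda+(g-\widetilde\lambda)_+ .
\end{equation}
Let $\PP_p$ be the law of the order statistics of $n$ independent draws from $p$, on the logarithmic scale. Let $\mathcal A$ be the event that the given rule flags some point above $t$.

By the first decomposition in Relation \eqref{e:two}, the sample consists of a ${\rm Binomial}(n,\widetilde m/n)$ number of outliers, all in $[a,b]$, and of inliers from the log-concave density proportional to $g$. By Relation \eqref{e:chernoff}, there are more than $m$ outliers with probability at most $e^{-\kappa^2}$. Every point above $t$ is an inlier. Conditioning on the number of outliers and using calibration, we obtain
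\[
\PP_p(\mathcal A)\le q+e^{-\kappa^2}.
\]

{\em Step 3: planting an outlier.} Let $\PP'$ be the law of the order statistics of $n-1$ independent draws from $p$ and one further draw from $p$ conditioned on $(t,\infty)$. We call the last point planted. Let $M$ be the number of points above $t$. Then $d\PP'/d\PP_p=M/\mu$, and under $\PP_p$ the variable $M$ is ${\rm Binomial}(n,\mu/n)$. We have
\[
\EE_p[M\mathbf 1_{\mathcal A^c}]\ge\PP_p(M\ge1)-\PP_p(\mathcal A),\qquad
\EE_p[M\mathbf 1_{\mathcal A}]\le\mu\,\PP_p(\mathcal A)+\sqrt\mu .
\]
Since $\PP_p(M\ge1)\ge1-e^{-\mu}$, it follows that
\[
\PP'(\mathcal A^c)=\EE_p[M\mathbf 1_{\mathcal A^c}]/\mu\ge\pi(w)-o(1).
\]
On $\mathcal A^c$ the planted point is not flagged.

{\em Step 4: the choice of outliers.} Draw $J\sim{\rm Binomial}(n-1,\widetilde h/n)$, and let $J'=\min(J,k_0-1)$. Take as the $k_0$ outliers the planted point, $J'$ draws from $(g-\widetilde\lambda)_+/\widetilde h$, and $k_0-1-J'$ draws from $f$. Add the $n-k_0$ inliers from $f$. By the second decomposition in Relation \eqref{e:two}, the law of the resulting order statistics is within $\PP(J\ne J')\le e^{-\kappa^2}$ of $\PP'$ in total variation. Together with Steps 1 and 3, this proves the result.
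\end{proof}

\subsubsection{Heavy Tails}

A power transformation of the data preserves $\F$ and $\F_0$, and it commutes with $\widehat x$, $x_n^*$ and $x_n^\circ$. Whenever Relation \eqref{e:heavy} holds, we may thus assume that $\xi=1$. Then
\[
z(u)=\log(\nu/u)+\chi(u),\qquad\chi(u)=\log L(\nu/u).
\]
The function $s\mapsto\log L(e^s)=\log Q(e^s)-s$ is concave and $o(s)$, hence nondecreasing. So $\chi$ is nonincreasing, and it is concave as a function of $\log u$. From here on, constants may depend on $F$.

\begin{lemma}\label{l:heavy}
Let $F\in\F_0$ satisfy Relation \eqref{e:heavy} with $\xi=1$. Let $n/2\le\nu\le n$ and $0<h\le m\le(1-\eta)\nu$.
\begin{enumerate}
\item[(i)] The slope in Lemma \ref{l:chord} satisfies $r\ge r_0$, where $r_0=r_0(F,\eta)>0$.
\item[(ii)] Under Relation \eqref{e:growth}, for fixed $w>0$ we have $t^*(\nu,m,h;w)=z(w)+o(1)$, uniformly in $\nu$, $m$ and $h\le\log^2n$.
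\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $[y_1,y_2]\subset(y_-,\infty)$ of $f$-mass at least $1-\eta/2$, such that $\log f$ has a negative right derivative $-r_1$ at $y_2$. Note that $g(a)=r\Gamma(a)\le r\nu$. If $a>y_2$, then $\varphi_r$ increases just to the right of $a$, so $r\ge r_1$. If $y_1\le a\le y_2$, then $r\ge f(a)\ge\min_{[y_1,y_2]}f$. If $a<y_1$, then
\[
(1-\eta)\nu\ge m\ge\int_{y_1}^{y_2}(\lambda-g)\ge(1-\eta/2)\nu-r\nu(y_2-y_1),
\]
so $r\ge\eta/\{2(y_2-y_1)\}$.

(ii) The function $\Lambda$ is log-concave and satisfies Relation \eqref{e:budget} in place of $\Gamma$. It therefore satisfies Relation \eqref{e:secant}, and so $t^*\ge z(w)$.

For the converse, take $u=\log^3n$ and $v=(1-\eta/2)\nu$. Then $A=\log(\nu/u)+O(1)$ and $B=\log(u/w)+o(1)=O(\log\log n)$. Relation \eqref{e:growth} gives $(z(u)-z(v))/A=1+o(1/\log\log n)$. As $\chi$ is nonincreasing,
\[
t^*\le z(u)+\log(u/w)+o(1)\le z(w)+o(1).\qedhere
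\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t:heavy}}]
Consider first those $n$ with $k_0\ge\log^2n$. By Lemmas \ref{l:chord}(ii) and \ref{l:heavy}(i),
\[
|\log x_n^*(w)-\log x_n^*|\le r_0^{-1}|\log(w/w_q)|,\qquad 0<w\le k_0.
\]
Both parts of Definition \ref{d:sharp} follow from Theorem \ref{t:main}, with $w>w_q$ close enough to $w_q$.

Now let $k_0<\log^2n$. Lemma \ref{l:heavy}(ii) gives $x_n^*\sim x_n^\circ$. Apply Lemma \ref{l:upper} with $h=\log^2n$ and $m'=\max(m,h)$. By Lemmas \ref{l:chord}(ii) and \ref{l:heavy}, on $\Omega_n$ we have
\begin{equation}\label{e:small}
\widehat t\le t^*(\nu,m',h;w_q)+\delta_n/r_0=z(w_q)+o(1).
\end{equation}
This gives part (i) of the definition.

For part (ii), repeat Step 3 above with $p=f$, $\mu=w>w_q$ and $t=\log Q(n/w)$. Here $\PP_p(\mathcal A)\le q$, because $\PP_p$ has no outliers. As outliers take the planted point and $k_0-1$ draws from $f$, so that the sample has exactly the law $\PP'$. Since $Q(n/w)\sim(w_q/w)x_n^\circ$, it suffices to choose $w<w_q/(1-\theta)$.
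\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{c:exact}}]
Take $h=\log^2n$. For added outliers, let $\nu=n-k_0$ and $m'=\max(m,h)$. For replaced order statistics, let $\nu=n$, let $N_0$ count the original sample, and let $m'=\max(m+k_0,h)$. In both cases $m'\le(1-\eta)\nu$ for large $n$.

By Lemma \ref{l:heavy}(ii), $t^*(\nu,m',h;2w_q)=z(2w_q)+o(1)$. This is less than $z(w_q)$ for large $n$, because $z(w_q)-z(2w_q)\ge\log2$. No outlier lies below $z(w_q)$, so Relation \eqref{e:hyp} holds. Hence Relation \eqref{e:small} holds with probability at least $1-1/n$, and then all outliers are flagged. By Proposition \ref{p:calibration}, some other observation is flagged with probability at most $q$.
\end{proof}

\subsection{Proofs for Sections \ref{s:pareto} and \ref{s:cost}}\label{s:proof-cost}

\begin{proof}[{\bf Proof of Theorem \ref{t:cost}}]
Write $h=k_0$ and $w=w_q$. In parts (i) and (ii) we take $\xi=1$. For an admissible pair, set
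\[
D_1=\log\Big(1+\frac hu\Big),\qquad D_2=\log\frac{v}{v+h-m},\qquad T=D_1+D_2+\{\chi(u)-\chi(v)\}.
\]
All three terms of $T$ are nonnegative, and $\log(v/u)=A+D_1+D_2$. Hence $\log(x_n^*/x_n^\circ)$ is the infimum of
\begin{equation}\label{e:Delta}
\Delta(u,v)=D_1-\{\chi(w)-\chi(u)\}+\frac BA\,T .
\end{equation}
We first show that, uniformly over admissible pairs,
\begin{equation}\label{e:Delta-low}
\Delta(u,v)\ge\frac{B}{2A}\,T-o(1).
\end{equation}
This is clear for $u\le w$. For $u>w$ we have $\chi(w)-\chi(\sqrt{uw})=o(1)$, because $L$ has a finite positive limit and $\nu/\sqrt{uw}\ge\sqrt{\nu/w}$. By concavity,
\[
\chi(\sqrt{uw})-\chi(u)\le\frac{\log(u/w)}{2\log(v/u)}\{\chi(u)-\chi(v)\}\le\frac{B}{2A}\,T .
\]
This proves Relation \eqref{e:Delta-low}.

\medskip
(i) Take $u=h\log n$ and $v=s\nu$, with $\varepsilon<s<1$. Then $D_1\to0$, $\chi(w)-\chi(u)\to0$ and $B/A\to\beta/(1-\beta)$. Also
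\[
T\to\log\Big\{\frac{s}{s-\varepsilon}\,\frac{L(\infty)}{L(1/s)}\Big\}.
\]
Minimizing over $s$ gives the upper bound.

For the lower bound, take pairs that attain the infimum up to $o(1)$. Along them $\Delta$ is bounded above, while $T\ge D_2\ge\varepsilon-o(1)$. By Relation \eqref{e:Delta-low}, $B/A$ is bounded. Since $A+B\le\log(\nu/w)$, it follows that $u=o(\nu)$. So $\chi(u)$ and $\chi(w)$ both tend to $\log L(\infty)$, and Relation \eqref{e:Delta} gives
\[
\Delta\ge\frac BA\,\log K\Big(\frac{m-h}{\nu}\Big)-o(1).
\]
Here $K\ge1$ and $(m-h)/\nu\to\varepsilon$. Moreover,
\[
\frac BA\ge\frac{\{\log(h/w)\}_+}{\log(\nu/h)}\to\frac{\beta}{1-\beta}.
\]
Finally, $1/K(\varepsilon)=\sup_{0<s<1}(1-\varepsilon/s)_+L(1/s)/L(\infty)$ is convex in $\varepsilon$. So $K$ is continuous on $(0,1)$, and (i) follows.

\medskip
(ii) Put $\zeta=(m/\nu)^{\rho/(1+\rho)}\to0$ and $H=\log(em/h)\ge1$. For the upper bound, take $u=h/(8\zeta)$ and $v=m/(2\zeta)$. Then $D_1$, $D_2$ and $\chi(u)-\chi(v)$ are all $O(\zeta)$. Also $A=\log(4m/h)-O(\zeta)\ge H/C$ and $B\le\log h+\log(1/\zeta)+C$. As $u\ge w$ for large $n$, Relation \eqref{e:Delta} gives $\Delta\le CW_n+o(1)$.

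For the lower bound, recall that $B\ge\log(h/w)$. By Relation \eqref{e:Delta-low}, it suffices to show that every admissible pair satisfies
\begin{equation}\label{e:TA}
T/A\ge\zeta/(CH).
\end{equation}
If $u\le h$, then $T\ge\log2$ and $A\le\log(\nu/h)\le H\{1+\log(\nu/m)\}$. Since $\zeta\{1+\log(\nu/m)\}\to0$, Relation \eqref{e:TA} holds.

Let $u>h$, and put $x=\log(v/u)\ge A$. From $D_1\ge h/(2u)$ and $D_2\ge(m-h)/v$ we get
\begin{equation}\label{e:D12}
T\ge\frac{m}{2v}\,e^{(x-H)_+}.
\end{equation}
For $\rho<\infty$, the function $\psi(s)=\log\{L(\infty)/L(e^s)\}$ is convex and of order $e^{-\rho s}$. For a large constant $s_0$ and all large $s$, its right derivative thus satisfies
\[
-\psi'(s)\ge\{\psi(s)-\psi(s+s_0)\}/s_0\ge e^{-\rho s}/C.
\]
As $-\psi'$ is nonincreasing, the bound $-\psi'(s)\ge e^{-\rho s}/C$ extends to all $s>0$. Integrating it gives
\begin{equation}\label{e:chi}
T\ge\chi(u)-\chi(v)\ge(v/\nu)^\rho\min(x,1)/C .
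\end{equation}
Take the geometric mean of Relations \eqref{e:D12} and \eqref{e:chi}, with weights $\rho/(1+\rho)$ and $1/(1+\rho)$. This yields
\[
T\ge\frac\zeta C\,\min(x,1)\exp\Big\{\frac{\rho}{1+\rho}(x-H)_+\Big\}\ge\frac{\zeta x}{CH},
\]
where the last step is checked separately for $x\le2H$ and $x>2H$. For $\rho=\infty$, the same bound follows from Relation \eqref{e:D12} and $v\le\nu$. Since $x\ge A$, Relation \eqref{e:TA} is proved.

\medskip
(iii) Here $\log x_n^\circ\sim\sqrt{2\log n}$. For $u=h$ and $v=3\nu/4$ we have $z(u)\sim\sqrt{2(1-\beta)\log n}$, $z(v)=O(1)$ and $B/A\to\beta/(1-\beta)$. Thus $\log x_n^*\le(1+o(1))\sqrt{2\log n/(1-\beta)}$.

For the converse, use Lemma \ref{l:chord}. The line $\log g$ meets the parabola $\log\lambda$ at $a$ and $b$, so $r=(a+b)/2$. Since $\Lambda(a)>m$, we have $a\le C$. If $r\ge1$, then $\lambda(b)=r\gamma\ge h$, so $b\le\sqrt{2\log(\nu/h)}$. In every case,
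\[
r\le(1+o(1))\sqrt{(1-\beta)(\log n)/2}.
\]
Let $y_0=\max(a,0)$. If $a\le0$, then $\Gamma(y_0)\ge\nu/2-m\ge n/C$. If $a>0$, then $\Gamma(y_0)=\lambda(a)/r\ge n/(Cr)$. Hence
\[
\log x_n^*=y_0+\frac1r\log\frac{\Gamma(y_0)}{w}\ge(1-o(1))\frac{\log n}{r}\ge(1-o(1))\sqrt{\frac{2\log n}{1-\beta}} .\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t:pareto}}]
Here $L\equiv\sigma$, so Relation \eqref{e:growth} holds and $K(\varepsilon)=(1-\varepsilon)^{-\xi}$. Also $\nu\sim n$, and $k_0\le m$ for large $n$. Theorem \ref{t:cost}(i) gives $x_n^*\sim x_n$, and the result follows from Theorem \ref{t:heavy}.
\end{proof}

\end{document}
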